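# Service Scheduling for Random Requests with an Unknown Distribution: Logarithmic Regret Independent of the Common Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a slotted system in which requests have i.i.d. sizes in $[0,M]$ and must be served within $D$ slots. Each slot costs the square of the service offered plus $d$ times the square of the total service deferred. The size distribution is unknown. We show that the optimal policy is Lipschitz in this distribution, in a weak transport distance, with a constant that does not depend on the deadline, the horizon or the state. Consequently, acting optimally for the current empirical distribution has expected regret at most $187M^2(1+\ln T)/(1+d)$ over $T$ slots, relative to the optimal policy that knows the distribution. We prove a matching worst-case lower bound, up to a universal factor, for every $D\ge2$, $d\ge0$ and $T\ge2$. No density or mixing assumption is needed. The upper bounds extend to finite buffers and to smooth, strongly convex service costs, with constants that depend on the curvature.

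**Keywords:** Service scheduling, Quadratic waiting cost, Markov decision process, Regret

## 1. Introduction

A facility such as an EV charging station can lower its cost by deferring work from busy slots to quiet ones. The right amount to defer depends on the request distribution, which the facility usually has to learn while it operates. Long deadlines appear to make this harder. The state has about $D$ continuous coordinates, the optimal policy need not be smooth, and a decision affects the backlog for a long time. An error in the distribution also enters the forecast for every future slot, with no discounting to damp it. We show that, when the requests share a deadline, none of this changes the order of the cost of learning.

### 1.1 Related work

Burra, Singh and Kuri [1] introduce the model with two-slot deadlines. For Bernoulli($p$) requests, they estimate $p$ to accuracy $\epsilon$, freeze the estimate, and bound the excess cost by $O(\epsilon)$. Their constant diverges as $d\to0$. They present this as a first step towards a scheduler that acts on its current estimate in every slot. We analyze that scheduler for all common deadlines and all bounded size distributions.

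General regret bounds for Markov decision processes depend on the number of states and on the diameter [2]. Mania, Tu and Recht [3] show that the loss from certainty equivalence is quadratic in the model error for unconstrained linear quadratic control. Duan and Wainwright [4] obtain $1/n$ rates and logarithmic regret under stability hypotheses on the Bellman operator and the occupation measures. Wang, Blanchet and Glynn [5] also obtain fast rates, and their inventory and service examples assume a regular noise density. Xie, Ma and Xin [6] give horizon-free bounds of order $n^{-1/2}$ for base-stock policies learned from $n$ demand trajectories. In our problem, we prove the required stability, with a universal constant, in the presence of hard constraints and atoms.

Several tools come from earlier work. We describe deadlines by cumulative curves as in [7]. Our distance is a symmetrized form of Marton's weak transport cost [8, 9], and inequality (5) below has the form of Hajłasz's pointwise Sobolev inequality [10]. We use the supermartingale property of marginal values familiar from buffer-stock saving [11], a dyadic coupling as in [12, 13], and a lattice argument of Topkis [14].

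### 1.2 Our Contribution

All results assume i.i.d. sizes in $[0,M]$, a common deadline and a waiting cost on the total backlog.

1. We prove that the optimal policy is Lipschitz in the request distribution, uniformly in the deadline, the horizon and the state, including when $d=0$ (Theorem 4.1).
2. We determine the minimax regret, up to a universal factor, for every $D\ge2$, $d\ge0$ and $T\ge2$ (Theorems 5.1 and 5.2).
3. We extend the upper bounds to smooth, strongly convex service costs, linear waiting costs and finite buffers (Theorem 6.1).

Table 1 compares these results with [1]. Our guarantees are statistical, and we do not bound the time needed to compute the policies.

**Table 1: List of contributions**

| Quantity | In [1] ($D=2$, Bernoulli) | Here (any $D\ge2$, any distribution on $[0,M]$) |
|---|---|---|
| Change in the optimal policy | $K(d)\lvert p-\tilde p\rvert$, with $K(d)\to\infty$ as $d\to0$ | at most $2\sqrt2\,\rho(P,Q)/(1+d)$ |
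| Excess cost per slot after $n$ samples | $O(n^{-1/2})$ | at most $187M^2/((1+d)n)$ in expectation |
| Minimax regret over $T$ slots | not analyzed | $\Theta(M^2\ln T/(1+d))$ |

## 2. System Model

### 2.1 Service request model

There are $T\ge2$ slots. A request of size $\psi_t$ arrives at the start of slot $t$. The sizes are i.i.d. with distribution $P$ on $[0,M]$, and size zero means no request. The request of slot $t$ must be completed by the end of slot $\min\{t+D-1,T\}$, where $D\ge2$.

Let $u_t\ge0$ be the service offered in slot $t$. Let $x_t=x_{t-1}+\psi_t-u_t$ be the service deferred to the next slot, with $x_0=0$. Put $k(t)=(t-D+1)^+$ for $t<T$, and $k(T)=T$. The first $k(t)$ requests are due by the end of slot $t$. Serving in order of arrival loses nothing, so a schedule is feasible exactly when
$$0\le x_t\le\psi_{k(t)+1}+\dots+\psi_t\qquad\text{for all }t.\tag{1}$$

### 2.2 Cost model

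Slot $t$ incurs two costs.

- *Service cost:* $u_t^2$.
- *Waiting cost:* $dx_t^2$, where $d\ge0$.

For $D=2$ these are the costs in [1].

### 2.3 Performance Criteria

A policy chooses $u_t$ from $\psi_1,\dots,\psi_t$ and possibly some independent randomness. Its cost and regret are
$$J(\pi,P)=\mathbb E\sum_{t=1}^T(u_t^2+dx_t^2),\qquad R(\pi,P)=J(\pi,P)-\min_{\pi'}J(\pi',P).$$
The benchmark knows $P$ but not the future requests. The learner knows only $D$, $d$, $M$ and $T$.

## 3. Optimal Scheduling

Suppose first that $P$ is known. We take the state in slot $t$ to be $z^t=(z_0,\dots,z_t)$, where
$$z_k=(\psi_1+\dots+\psi_k)-(u_1+\dots+u_{t-1}).$$
It lies in $Z_t=\{z\in\mathbb R^{t+1}:z_0\le\dots\le z_t\}$. A scalar added to a vector is added to every coordinate. Service $u$ turns $z$ into $y=z-u$, and the next request turns $y$ into
$$y\oplus\psi=(y_0,\dots,y_t,y_t+\psi).$$
Constraint (1) says that $u\in I_t(z)=[z_{k(t)},z_t]$.

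We drop the constraint $u\ge0$, which Lemma 3.1(b) will show to be harmless. With $V_{T+1}=0$, Bellman's equation is
$$V_t(z)=\min_{u\in I_t(z)}F_t(z,u),\qquad F_t(z,u)=u^2+d(z_t-u)^2+\int V_{t+1}((z-u)\oplus\psi)\,P(\mathrm d\psi).$$
Let $\pi_t(z)$ be the minimizer, set $\pi_{T+1}=0$, and define
$$H_t(y)=dy_t+\int\pi_{t+1}(y\oplus\psi)\,P(\mathrm d\psi).$$
The quantity $2H_t$ is the marginal cost of deferring service. We add a superscript $P$ when the distribution needs to be shown.

**Lemma 3.1.**

(a) The function $\pi_t$ is nondecreasing in each coordinate, and $\pi_t(z+r)\le\pi_t(z)+r$ for $r\ge0$. Moreover, $\partial_uF_t(z,u)=2(u-H_t(z-u))$, and
$$F_t(z,u)-V_t(z)\ge(1+d)(u-\pi_t(z))^2\qquad\text{for }u\in I_t(z).\tag{2}$$

(b) If $P$ is supported on $[\psi_{\min},M]$ with $\psi_{\min}\ge0$, and $z_t\ge\psi_{\min}$, then $\pi_t(z)\ge\psi_{\min}$.

(c) Every policy that satisfies (1), even one that uses negative services, has regret
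$$\sum_{t=1}^{T-1}\mathbb E\big[F_t(z^t,u_t)-V_t(z^t)\big].$$

*Proof.* See Appendix A.1.

We measure the effect of planning with a wrong distribution $Q$ by
$$\eta(P,Q)=\max_{t\le T}\ \sup_{y\in Z_t}\big|H_t^P(y)-H_t^Q(y)\big|.$$
This quantity satisfies the triangle inequality.

**Lemma 3.2.** For all $t$ and $z\in Z_t$,
$$|\pi_t^P(z)-\pi_t^Q(z)|\le\frac{\eta(P,Q)}{1+d},\qquad F_t^P(z,\pi_t^Q(z))-V_t^P(z)\le\frac{\eta(P,Q)^2}{1+d}.$$

*Proof.* See Appendix A.2.

## 4. Sensitivity of the Optimal Policy

For distributions $P$ and $Q$ on $[0,M]$, define
$$\rho(P,Q)=\inf\Big\{\big\|\mathbb E[\,|X-Y|\mid X]\big\|_2+\big\|\mathbb E[\,|X-Y|\mid Y]\big\|_2\Big\},$$
where the infimum is over couplings with $X\sim P$ and $Y\sim Q$. This is at most twice the Wasserstein distance $W_2$, and it can be much smaller. For Bernoulli requests with $p,\tilde p$ bounded away from $0$ and $1$, $\rho$ is of order $|p-\tilde p|$, whereas $W_2$ is of order $|p-\tilde p|^{1/2}$. A bound in terms of $W_2$ would therefore give only $\sqrt T$ regret.

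To differentiate the policy, we replace the constraints by penalties. Fix $K>0$ and let $\chi(r)=K(r^+)^2$. Starting from $\phi_{T+1}=0$, define $G_t$ and $\phi_t$ on $\mathbb R^{t+1}$ by
$$G_t(y)=dy_t+\chi(y_{k(t)})-\chi(-y_t)+\int\phi_{t+1}(y\oplus\psi)\,P(\mathrm d\psi),\qquad\phi_t(z)=G_t(z-\phi_t(z)).\tag{3}$$
For a function $f$ of a vector, $f'(z)$ denotes the derivative of $r\mapsto f(z+r)$ at $r=0$.

**Lemma 4.1.**

(a) The functions $G_t$ and $\phi_t$ are well defined, nondecreasing and continuously differentiable, and
$$\phi_t'(z)=\frac{G_t'(y)}{1+G_t'(y)},\qquad y=z-\phi_t(z).\tag{4}$$
For all $z$ and $\tilde z$, the function $f=\phi_t$ satisfies
$$f(\tilde z)-f(z)\le\Big(\max_k(\tilde z_k-z_k)\Big)^{+}\big(f'(z)+f'(\tilde z)\big).\tag{5}$$

(b) As $K\to\infty$, $\phi_t\to\pi_t$ uniformly on compact subsets of $Z_t$.

*Proof.* See Appendix A.3.

Inequality (5) says that the policy cannot be flat at two states and rise sharply between them. This lets us handle gaps in the support of $P$. The next lemma prevents errors from accumulating over the horizon.

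**Lemma 4.2.** Let $\xi_1,\dots,\xi_n$ be bounded, nonnegative and identically distributed. Suppose they are adapted to a filtration $(\mathcal F_s)$, with $\xi_s$ independent of $\mathcal F_{s-1}$. Let $w_1,\dots,w_n$ be a nonnegative supermartingale for this filtration with $\sum_sw_s\le1$ almost surely. Then
$$\mathbb E\sum_{s=1}^nw_s\xi_s\le\mathbb E\xi_1+\sqrt{\operatorname{Var}\xi_1}\le\sqrt2\,\|\xi_1\|_2.$$

*Proof.* See Appendix A.4.

The weight $w_s$ may depend on $\xi_s$, and the bound does not involve $n$. The two lemmas give the following theorem.

**Theorem 4.1.** For all $D\ge2$, $d\ge0$, $T\ge2$ and all distributions $P,Q$ on $[0,M]$,
$$\eta(P,Q)\le2\sqrt2\,\rho(P,Q).$$
Consequently, in every slot and every state,
$$|\pi_t^P(z)-\pi_t^Q(z)|\le\frac{2\sqrt2}{1+d}\,\rho(P,Q),$$
and the excess cost per slot satisfies $R(\pi^Q,P)/T\le8\rho(P,Q)^2/(1+d)$.

For Bernoulli requests of size $\psi$ with probabilities $p$ and $\tilde p$, we also have
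$$\eta(P,Q)\le2\sqrt2\,\psi\,\big|\arcsin\sqrt p-\arcsin\sqrt{\tilde p}\big|.$$

*Proof.* See Appendix A.5.

The square root singularity already occurs in the two-slot model. As $d\to0$, the stationary policy of [1, Theorem 3.1] defers $\psi\sqrt{1-p}/(1+\sqrt{1-p})$ when no service is pending. Thus no multiple of $|p-\tilde p|$ bounds the change in that policy uniformly in $p$ and $d$.

## 5. Unknown Request Distribution

### 5.1 Estimating the distribution

Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $P$.

**Algorithm.** In slot $t$, form $\hat P_t$ from $\psi_1,\dots,\psi_t$ and offer the service $u_t=\pi_t^{\hat P_t}(z^t)$.

We call this policy $\hat\pi$. It meets every deadline, and its services are nonnegative by Lemma 3.1(b).

**Lemma 5.1.** For every $P$ on $[0,M]$ and every $n\ge1$, $\ \mathbb E\,\eta(P,\hat P_n)^2\le187M^2/n$.

*Proof.* See Appendix A.6.

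### 5.2 Upper bound on the regret

**Theorem 5.1.** For all $D\ge2$, $d\ge0$, $T\ge2$ and every distribution $P$ on $[0,M]$,
$$R(\hat\pi,P)\le\frac{187M^2(1+\ln T)}{1+d}.$$
If the distribution is instead estimated once, from $n$ separate samples, the expected excess cost per slot is at most $187M^2/((1+d)n)$.

*Proof.* See Appendix A.7.

### 5.3 Lower bound on the regret

By scaling, take $M=1$. Let $N_1,N_2,\dots$ be i.i.d. with density $f(x)=25\cos^2(25\pi x/2)$ on $[-0.04,0.04]$. Let $\psi_t=\mu+N_t$, where $\mu\in[0.94,0.96]$ is unknown. All sizes then lie in $[0.9,1]$. Write $\pi^\mu$ for the optimal policy, and put $m=D-1$.

The first lemma shows that the optimal service depends on $\mu$ when the backlog is moderate. The second shows that a learner gains nothing by avoiding such states.

**Lemma 5.2.** Let $t<T$. Let $z$ be a state reached with sizes in $[0.9,1]$ and services satisfying (1), such that $x_{t-1}\le m/2$ and $\psi_t>0.96$. If $0.94\le\mu<\mu+h\le0.96$, then
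$$\pi_t^{\mu+h}(z)-\pi_t^\mu(z)\ge\frac h{2(2+d)}.$$

*Proof.* See Appendix A.8.

**Lemma 5.3.** Let $\mu$ be uniform on $[0.94,0.96]$, independent of $(N_t)$ and unobserved. For every deterministic policy there is another, possibly using negative services, that satisfies (1), has no larger expected cost, and has $\Pr(x_t\le m/2)\ge1/2$ for all $t$.

*Proof.* See Appendix A.9.

**Theorem 5.2.** There is a universal constant $c>0$ such that, for all $D\ge2$, $d\ge0$ and $T\ge2$,
$$\frac{cM^2\ln T}{1+d}\ \le\ \inf_\pi\ \sup_PR(\pi,P)\ \le\ \frac{187M^2(1+\ln T)}{1+d},$$
where $P$ ranges over all distributions on $[0,M]$.

*Proof.* See Appendix A.10.

The two distributions in Lemma 5.2 have $\rho\le2h$. Hence the Lipschitz constant in Theorem 4.1 is also optimal up to a universal factor.

## 6. General Service Costs

The upper bounds do not rely on the service cost being exactly quadratic. Replace $u^2$ by a twice continuously differentiable function $C(u)$ with $2\le C''\le2\kappa$ on $\mathbb R$. Let the waiting cost be $dx_t^2+d_1x_t$ with $d,d_1\ge0$. Add a buffer constraint $x_t\le B$, where $B\in[0,\infty]$.

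**Theorem 6.1.** In this model, for all distributions $P,Q$ on $[0,M]$,
$$|\pi_t^P(z)-\pi_t^Q(z)|\le\frac{2\sqrt2\,\kappa^2}{1+d}\,\rho(P,Q),\qquad R(\hat\pi,P)\le\frac{187\kappa^4M^2(1+\ln T)}{1+d}.$$

*Proof.* See Appendix A.11.

## 7. Conclusion

We studied scheduling of bounded i.i.d. requests with a common deadline and an unknown size distribution. The optimal policy is Lipschitz in the distribution, uniformly in the deadline and the horizon (Theorem 4.1). With quadratic costs, acting on the current empirical distribution attains the minimax regret $\Theta(M^2\ln T/(1+d))$ for every $D\ge2$ (Theorems 5.1 and 5.2). The proofs use service in order of arrival. They do not cover deadlines that let one request overtake another, dependent arrivals, or separate quadratic waiting costs for each request when $D>2$.

## Appendix

### A.1 Proof of Lemma 3.1

(a) We use backward induction. We also prove that $V_t$ is continuous and that $V_t'=2\pi_t$. The first two properties in (a) imply that $\pi_t$ is 1-Lipschitz in the maximum norm.

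Assume the claims for $t+1$. Since $(z-u)\oplus\psi=(z\oplus\psi)-u$, differentiation under the integral gives the formula for $\partial_uF_t$. The map $u\mapsto u-H_t(z-u)$ is continuous and increases with slope at least $1+d$. This proves (2). It also shows that $\pi_t(z)$ is the zero of this map, clipped to $I_t(z)$.

Because $H_t$ is nondecreasing, the zero is nondecreasing in $z$, and it rises by at most $r$ when $z$ becomes $z+r$. Both ends of $I_t(z)$ have these two properties, so $\pi_t$ has them too. Finally,
$$V_t(z+r)=\min_{v\in I_t(z)}\{(v+r)^2-v^2+F_t(z,v)\}.$$
The minimizer is unique, so the envelope theorem gives $V_t'=2\pi_t$. The function $V_t(z)=F_t(z,\pi_t(z))$ is continuous.

(b) We have $\pi_T(z)=z_T$. For $t<T$, induction gives $H_t(z-\psi_{\min})\ge\psi_{\min}$, so the zero above is at least $\psi_{\min}$. So is the upper end of $I_t(z)$.

(c) Sum the identity $\mathbb EF_t(z^t,u_t)=\mathbb E[u_t^2+dx_t^2+V_{t+1}(z^{t+1})]$ over $t$. The action in slot $T$ is forced, so the cost equals $\mathbb EV_1(z^1)$ plus the stated sum. The policy $(\pi_t)$ makes this nonnegative sum zero, and it uses nonnegative services by (b). Hence $\mathbb EV_1(z^1)$ is the optimal cost. ∎

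### A.2 Proof of Lemma 3.2

Write $\eta=\eta(P,Q)$, $u=\pi_t^P(z)$, $\tilde u=\pi_t^Q(z)$ and $\Delta=|u-\tilde u|$. We have $|\partial_u(F_t^P-F_t^Q)|\le2\eta$. Applying (2) to both $P$ and $Q$,
$$(1+d)\Delta^2\le F_t^P(z,\tilde u)-F_t^P(z,u)\le F_t^Q(z,\tilde u)-F_t^Q(z,u)+2\eta\Delta\le2\eta\Delta-(1+d)\Delta^2.$$
Comparing the two ends gives $\Delta\le\eta/(1+d)$. The last expression is at most $\eta^2/(1+d)$. ∎

### A.3 Proof of Lemma 4.1

(a) Let $\mathcal E$ be the class of continuously differentiable functions that satisfy (5). Taking $\tilde z\le z$ in (5) shows that they are nondecreasing, so $f'\ge0$.

Suppose $h:\mathbb R\to\mathbb R$ is nondecreasing and has a continuous monotone derivative. Then $y\mapsto h(y_j)$ belongs to $\mathcal E$, because on any interval $h'$ is largest at an end. This covers the first three terms of $G_t$.

If $\phi_{t+1}\in\mathcal E$, then $y\mapsto\phi_{t+1}(y\oplus\psi)$ also belongs to $\mathcal E$. Indeed, appending $\psi$ commutes with adding a scalar and preserves $\max_k(\tilde y_k-y_k)$. Inequality (5) is preserved by sums and integrals, so $G_t\in\mathcal E$.

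The map $u\mapsto u-G_t(z-u)$ has derivative at least one. Therefore $\phi_t$ is well defined, and the implicit function theorem gives its continuous differentiability and (4).

It remains to prove (5) for $\phi_t$. Put $b=\max_k(\tilde z_k-z_k)$ and $\Delta=\phi_t(\tilde z)-\phi_t(z)$. We may assume $\Delta>0$. Let $y=z-\phi_t(z)$ and $\tilde y=\tilde z-\phi_t(\tilde z)$, and put $A=G_t'(y)$ and $\tilde A=G_t'(\tilde y)$. Since $\max_k(\tilde y_k-y_k)=b-\Delta$, inequality (5) for $G_t$ gives
$$\Delta=G_t(\tilde y)-G_t(y)\le(b-\Delta)^+(A+\tilde A).$$
Thus $b>\Delta$, and
$$\Delta\le b\,\frac{A+\tilde A}{1+A+\tilde A}\le b\Big(\frac A{1+A}+\frac{\tilde A}{1+\tilde A}\Big)=b\,\big(\phi_t'(z)+\phi_t'(\tilde z)\big).$$

(b) Each $\phi_t$ is nondecreasing with $\phi_t'<1$, so it is 1-Lipschitz in the maximum norm. It therefore suffices to prove pointwise convergence. Assume the claim for $t+1$, fix $z\in Z_t$, and put $u^*=\pi_t(z)$. For fixed $u$, as $K\to\infty$,
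$$u-G_t(z-u)=u-H_t(z-u)+o(1)-\chi(z_{k(t)}-u)+\chi(u-z_t).$$

Let $u>u^*$. The first penalty vanishes. If $u>z_t$, the second penalty tends to infinity. If $u\le z_t$, then $u^*$ is not the upper end of $I_t(z)$, so $u-H_t(z-u)>0$. In both cases the expression is positive for large $K$.

By the symmetric argument, it is negative for large $K$ when $u<u^*$. Its zero $\phi_t(z)$ therefore converges to $u^*$. ∎

### A.4 Proof of Lemma 4.2

Put $\zeta_s=\xi_s-\mathbb E\xi_1$ and $\sigma^2=\mathbb E\zeta_1^2$. It suffices to show that $\mathbb E\sum_sw_s\zeta_s\le\sigma$.

*An auxiliary control problem.* Let $U_0=0$ and
$$U_{j+1}(\beta)=\mathbb E\min_{\gamma\ge0}\big\{(\gamma-\beta+\zeta_1)^2+U_j(\gamma)\big\}.$$
This recursion is monotone and $U_1\ge U_0$, so $U_{j+1}\ge U_j$ for all $j$.

We claim that each $U_j$ is convex, continuously differentiable and nonincreasing. Assume this for $j$. Let $\gamma$ be the minimizer and put $\alpha=\gamma-\beta+\zeta_1$. The optimality conditions and the envelope theorem give
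$$2\alpha\ge-U_j'(\gamma)\ge0,\qquad\gamma\,\big(2\alpha+U_j'(\gamma)\big)=0,\qquad U_{j+1}'(\beta)=-2\,\mathbb E\alpha.\tag{6}$$
Partial minimization preserves convexity, so the claim holds for $j+1$.

Start from $\beta_0=0$. At step $s$, let $\beta_s$ minimize $(\gamma-\beta_{s-1}+\zeta_s)^2+U_{n-s}(\gamma)$ over $\gamma\ge0$, and put $\alpha_s=\beta_s-\beta_{s-1}+\zeta_s$. All these variables are bounded. By (6), $\alpha_s\ge0$, and for $s<n$,
$$\alpha_s\ge-\tfrac12U_{n-s}'(\beta_s)=\mathbb E[\alpha_{s+1}\mid\mathcal F_s].$$

*Summation by parts.* Since $w$ is a nonnegative supermartingale and $\beta_s\ge0$,
$$\mathbb E\sum_{s=1}^nw_s(\beta_s-\beta_{s-1})=\mathbb E\Big[\beta_nw_n+\sum_{s<n}\beta_s(w_s-w_{s+1})\Big]\ge0.$$
Put $r_s=1-w_1-\dots-w_s\ge0$. Since $\alpha$ is a nonnegative supermartingale,
$$\mathbb E\sum_{s=1}^nw_s\alpha_s=\mathbb E\Big[\alpha_1+\sum_{s<n}r_s(\alpha_{s+1}-\alpha_s)-r_n\alpha_n\Big]\le\mathbb E\alpha_1.$$
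Subtracting gives $\mathbb E\sum_sw_s\zeta_s\le\mathbb E\alpha_1=\mathbb E\beta_1$.

*Bounding the first step.* By convexity and (6),
$$U_{n-1}(\beta_1)\le U_{n-1}(0)+\beta_1U_{n-1}'(\beta_1)=U_{n-1}(0)-2\alpha_1\beta_1.$$
Using $U_n(0)=\mathbb E[\alpha_1^2+U_{n-1}(\beta_1)]$ and $\alpha_1=\beta_1+\zeta_1$, we obtain
$$0\le U_n(0)-U_{n-1}(0)\le\mathbb E[\alpha_1^2-2\alpha_1\beta_1]=\sigma^2-\mathbb E\beta_1^2.$$
Hence $\mathbb E\beta_1\le\sigma$. ∎

### A.5 Proof of Theorem 4.1

Fix a coupling $(X,Y)$ of $P$ and $Q$. Let $a(x)=\mathbb E[|X-Y|\mid X=x]$ and $b(x)=\mathbb E[|X-Y|\mid Y=x]$. Put $P_\theta=(1-\theta)P+\theta Q$. For $0<\theta<1$, define the bounded nonnegative function
$$g=a\,\frac{\mathrm dP}{\mathrm dP_\theta}+b\,\frac{\mathrm dQ}{\mathrm dP_\theta}.$$
The two densities are at most $1/(1-\theta)$ and $1/\theta$, so
$$\|g\|_{L^2(P_\theta)}\le\frac{\|a\|_{L^2(P)}}{\sqrt{1-\theta}}+\frac{\|b\|_{L^2(Q)}}{\sqrt\theta}.\tag{7}$$

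*Differentiating in $\theta$.* Fix $K$ and run recursion (3) with $P_\theta$. By backward induction and the implicit function theorem, $G_s$ and $\phi_s$ are jointly continuous in $\theta\in[0,1]$ and the state, and continuously differentiable for $0<\theta<1$. Write a dot for $\partial_\theta$. Then $\dot G_T=0$, and
$$\dot\phi_s(z)=(1-\phi_s'(z))\,\dot G_s(z-\phi_s(z)),$$
$$\dot G_{s-1}(y)=\int\phi_s(y\oplus\psi)\,(Q-P)(\mathrm d\psi)+\int\dot\phi_s(y\oplus\psi)\,P_\theta(\mathrm d\psi).$$
By (5), the absolute value of the first integral is at most
$$\mathbb E\Big[|X-Y|\big(\phi_s'(y\oplus X)+\phi_s'(y\oplus Y)\big)\Big]=\int\phi_s'(y\oplus\psi)\,g(\psi)\,P_\theta(\mathrm d\psi).$$

*Unrolling the recursion.* Fix $t<T$ and $y^t=y$. Draw $\psi_{t+1},\dots,\psi_T$ independently from $P_\theta$, and let $(\mathcal F_s)$ be their filtration. Put $z^s=y^{s-1}\oplus\psi_s$ and $y^s=z^s-\phi_s(z^s)$. Iterating the preceding relations gives
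$$|\dot G_t(y)|\le\mathbb E\sum_{s=t+1}^Tw_s\,g(\psi_s),\qquad w_s=\phi_s'(z^s)\prod_{t<r<s}\big(1-\phi_r'(z^r)\big).$$
The weights are nonnegative, and their sum telescopes to at most one.

By (3), $\mathbb E[\phi_{s+1}'(z^{s+1})\mid\mathcal F_s]\le G_s'(y^s)$. By (4), $(1-\phi_s'(z^s))\,G_s'(y^s)=\phi_s'(z^s)$. Hence $w$ is a supermartingale, and Lemma 4.2 gives
$$|\dot G_t(y)|\le\sqrt2\,\|g\|_{L^2(P_\theta)}.\tag{8}$$

*Removing the penalties.* Integrating (8) over $\theta$ and using (7),
$$|G_t^Q(y)-G_t^P(y)|\le2\sqrt2\,\big(\|a\|_{L^2(P)}+\|b\|_{L^2(Q)}\big).$$
The penalty terms of slot $t$ cancel on the left. For $y\in Z_t$, Lemma 4.1(b) shows that the left side tends to $|H_t^Q(y)-H_t^P(y)|$ as $K\to\infty$. Also $H_T^Q=H_T^P$. Taking the infimum over couplings proves $\eta\le2\sqrt2\rho$. The two consequences follow from Lemmas 3.2 and 3.1(c).

*Bernoulli requests.* Use the monotone coupling and put $p_\theta=(1-\theta)p+\theta\tilde p$. Then $g(0)=\psi|p-\tilde p|/(1-p_\theta)$ and $g(\psi)=\psi|p-\tilde p|/p_\theta$. Thus
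$$\|g\|_{L^2(P_\theta)}=\frac{\psi|p-\tilde p|}{\sqrt{p_\theta(1-p_\theta)}},$$
and integrating (8) gives the last claim. ∎

### A.6 Proof of Lemma 5.1

Let $\mathcal C_\ell$ be the dyadic partition of $[0,M]$ into $2^\ell$ intervals. Almost surely, no sample falls in a cell of probability zero, and we ignore such cells. Define
$$P_\ell=\sum_{A\in\mathcal C_\ell}\hat P_n(A)\,P(\,\cdot\mid A),$$
and let $f_\ell$ be its density with respect to $P$. Then $P_0=P$.

The measures $P_\ell$, $P_{\ell+1}$ and $\hat P_n$ give the same mass to each cell of $\mathcal C_\ell$. In particular, $\rho(P_\ell,\hat P_n)\le2M2^{-\ell}\to0$. The triangle inequality for $\eta$ and Theorem 4.1 give
$$\eta(P,\hat P_n)\le2\sqrt2\sum_{\ell\ge0}\rho(P_\ell,P_{\ell+1}).\tag{9}$$

Couple $X\sim P_\ell$ and $Y\sim P_{\ell+1}$ as follows. Leave the common part $\min(f_\ell,f_{\ell+1})P$ in place, and move the rest within the cells of $\mathcal C_\ell$. Each move has length at most $M2^{-\ell}$. Its probability is $(f_\ell-f_{\ell+1})^+/f_\ell$ given $X$, and $(f_{\ell+1}-f_\ell)^+/f_{\ell+1}$ given $Y$. Both densities vanish where $f_\ell=0$. Integrating over $\{f_\ell>0\}$,
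$$\rho(P_\ell,P_{\ell+1})^2\le2M^24^{-\ell}\int\frac{(f_{\ell+1}-f_\ell)^2}{\max(f_\ell,f_{\ell+1})}\,\mathrm dP\le2M^24^{-\ell}\int\frac{(f_{\ell+1}-f_\ell)^2}{f_\ell}\,\mathrm dP.$$

Consider a cell of $\mathcal C_\ell$ that contains $\nu>0$ samples. Suppose its left half has conditional probability $q$ and contains $\nu_1$ samples. If $q\in\{0,1\}$, the cell contributes zero to the last integral. Otherwise it contributes
$$\frac{(\nu_1-\nu q)^2}{n\,\nu q(1-q)}.$$
Given $\nu$, the count $\nu_1$ is binomial, so this has mean $1/n$. There are $2^\ell$ cells, and hence $\mathbb E\rho(P_\ell,P_{\ell+1})^2\le2M^22^{-\ell}/n$.

Minkowski's inequality in (9) now gives $\|\eta(P,\hat P_n)\|_2\le4(2+\sqrt2)M/\sqrt n$. Finally, $16(2+\sqrt2)^2<187$. ∎

### A.7 Proof of Theorem 5.1

Lemma 3.2 holds in every state, so it applies even though $z^t$ and $\hat P_t$ are dependent. With Lemmas 3.1(c) and 5.1, it gives
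$$R(\hat\pi,P)\le\sum_{t=1}^{T-1}\frac{\mathbb E\,\eta(P,\hat P_t)^2}{1+d}\le\frac{187M^2}{1+d}\sum_{t=1}^{T-1}\frac1t.$$
For the second claim, use $\hat P_n$ in every slot. ∎

### A.8 Proof of Lemma 5.2

We first record some facts that hold for every $\mu$. By Lemma 3.1(b), an optimal service is at least $0.9$, so the backlog rises by at most $0.1$ in each optimally scheduled slot.

Call a slot $s<T$ *tight* if its optimal service $u_s$ is the lower end of $I_s(z^s)$. If $k(s)=0$, this end is nonpositive, so the slot is not tight. If $k(s)>0$, tightness means that $x_s$ equals the sum of the last $m$ sizes, which is at least $0.9m$. With $y^s=z^s-u_s$, the optimality conditions are
$$u_s\le H_s(y^s)\ \text{ if slot $s$ is not tight},\qquad u_s\ge H_s(y^s)\ \text{ if }x_s>0.\tag{10}$$

*Step 1: the service in slot $t$ is interior.* Let $u=\pi_t^\mu(z)$ and $y=z-u$. Since $x_t\le m/2+0.1<0.9m$, slot $t$ is not tight. If $x_t=0$, then $\pi^\mu_{t+1}(y\oplus\psi)\le\psi$, and (10) gives $z_t=u\le H_t^\mu(y)\le\mu$. This contradicts $z_t\ge\psi_t>0.96$. Hence $u=H_t^\mu(y)$. Likewise, $\tilde u=\pi_t^{\mu+h}(z)$ satisfies $\tilde u=H_t^{\mu+h}(z-\tilde u)$.

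*Step 2: $H_t^{\mu+h}(y)-H_t^\mu(y)\ge h/2$.* Suppose not. Start two systems from $y$ at the end of slot $t$. The first receives sizes $\mu+N_s$ and uses $\pi^\mu$. The second, marked by tildes, receives sizes $\mu+h+N_s$ and uses $\pi^{\mu+h}$. Put $e_s=\tilde u_s-u_s$ for $s>t$.

Our supposition says that $\mathbb Ee_{t+1}<h/2$. We can therefore choose a value of $N_{t+1}$ with $e_{t+1}<h/2$. Now suppose that $N_{t+1},\dots,N_s$ have been chosen with $e_{t+1},\dots,e_s<h/2$, and put $j=s-t$. Then
$$\tilde x_s-x_s=\sum_{i=t+1}^s(h-e_i)>jh/2.\tag{11}$$
In particular, $\tilde x_s>0$. If $s<T$, slot $s$ is not tight in the first system, for one of two reasons.

- If $j\le2m$, then $x_s\le m/2+0.1(j+1)\le0.8m$.
- If $j>2m$, then (11) gives $x_s<\tilde x_s-mh$. By (1) for the second system, $\tilde x_s-mh$ is at most the sum of the last $m$ sizes in the first.

Applying (10) to both systems,
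$$e_s\ge d(\tilde x_s-x_s)+\mathbb E[e_{s+1}\mid N_{t+1},\dots,N_s].$$
So we can choose $N_{s+1}$ with $e_{s+1}<h/2$. Continuing to $s=T$, inequality (11) contradicts $\tilde x_T=x_T=0$.

*Step 3: comparing the services.* Put $\Delta=\tilde u-u$. By Lemma 3.1(a) and the first two steps,
$$\Delta=H_t^{\mu+h}(y-\Delta)-H_t^\mu(y)\ge h/2-(1+d)\Delta^+.$$
Hence $\Delta>0$ and $(2+d)\Delta\ge h/2$. ∎

### A.9 Proof of Lemma 5.3

For a sequence $v=(v_0,\dots,v_T)$, define
$$\Lambda(v)=\sum_{t=1}^T(\psi_t-0.95+v_{t-1}-v_t)^2.$$
Every schedule has total service $\sum_t\psi_t$. Therefore $\sum_tu_t^2-\Lambda(x)$ does not depend on the policy.

Let $v$ minimize $\mathbb E\Lambda$ over processes adapted to the sizes with $0\le v_t\le m$ and $v_0=v_T=m/2$. The minimizer exists and is unique, because $\mathbb E\Lambda$ is continuous and strongly convex on a closed convex subset of a Hilbert space.

The reflection $\psi\mapsto1.9-\psi$ of the whole sequence preserves its distribution. Hence $m-v(1.9-\psi)$ is also a minimizer. By uniqueness, $v_t$ is symmetrically distributed about $m/2$.

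Let $x$ be the backlog under the given policy. By (1), $0\le x_t\le m$. A convex function of the difference of two variables is submodular, so
$$\Lambda(x\wedge v)+\Lambda(x\vee v)\le\Lambda(x)+\Lambda(v).$$
The process $x\vee v$ is admissible in the problem that defines $v$. Therefore $\mathbb E\Lambda(x\wedge v)\le\mathbb E\Lambda(x)$.

The backlog $x\wedge v$ satisfies (1) and has no larger waiting cost than $x$. In each slot it is at most $m/2$ with probability at least $1/2$. ∎

### A.10 Proof of Theorem 5.2

The upper bound is Theorem 5.1. For the lower bound, take $M=1$ and average the regret over $\mu$ uniform on $[0.94,0.96]$. By conditioning on its randomness, we may assume the policy is deterministic. Replace it by the policy of Lemma 5.3. By Lemma 3.1(c) and (2), the average regret is at least
$$(1+d)\sum_{t=1}^{T-1}\mathbb E\big(u_t-\pi_t^\mu(z^t)\big)^2.\tag{12}$$

Fix $t<T$ and let $E=\{x_{t-1}\le m/2,\ \psi_t>0.96\}$. Since $N_t$ is independent of $x_{t-1}$,
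$$\Pr(E)\ge\gamma:=\tfrac12\Pr(N_1>0.02)>0.$$
Let $h>0$. On $E$, define
$$S=\Big\{\mu'\in[0.94,0.96]:\ |u_t-\pi_t^{\mu'}(z^t)|<\frac h{4(2+d)}\Big\},$$
and let $S$ be empty otherwise. This set is determined by $\psi_1,\dots,\psi_t$. By Lemma 5.2, any two of its points differ by less than $h$. Hence, for any $L$, the events $\{\mu+jh\in S\}$ with $0\le j<L$ are disjoint.

These events have nearly equal probabilities. Total variation distance is at most the $L^2$ distance between the square roots of the densities, and the square of the latter is subadditive over products [15, Section 2.4]. Also $\|(\sqrt f)'\|_2=25\pi/2<40$, and the prior has density $50$. Therefore, for $\delta>0$, the distributions of $(\mu,\psi_1,\dots,\psi_t)$ and $(\mu+\delta,\psi_1,\dots,\psi_t)$ are within
$$50\delta+40\delta\sqrt t\le90\delta\sqrt t$$
in total variation. It follows that
$$\Pr(\mu\in S)\le\frac1L+90Lh\sqrt t.$$

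Take $L=\lceil4/\gamma\rceil$ and $h=\gamma/(360L\sqrt t)$. Then $\Pr(\mu\in S)\le\gamma/2$. With probability at least $\gamma/2$, the event $E$ occurs and $\mu\notin S$. Thus
$$\mathbb E\big(u_t-\pi_t^\mu(z^t)\big)^2\ge\frac{\gamma h^2}{32(2+d)^2}=\frac{c'}{(2+d)^2\,t}$$
for a universal $c'>0$. Substitute this in (12), and use $(2+d)^2\le4(1+d)^2$ and $\sum_{t<T}1/t\ge\ln T$. Scaling the sizes by $M$ multiplies all costs by $M^2$. ∎

### A.11 Proof of Theorem 6.1

The total service does not depend on the policy, so we may subtract a linear term and assume $C'(0)=0$. Put $\lambda=C'/2$, whose slope lies in $[1,\kappa]$. Now
$$I_t(z)=[\max(z_{k(t)},z_t-B),\,z_t],\qquad H_t(y)=dy_t+\frac{d_1}2+\int\lambda(\pi_{t+1}(y\oplus\psi))\,P(\mathrm d\psi).$$
We have $V_t'=2\lambda(\pi_t)$ and $\partial_uF_t=2(\lambda(u)-H_t(z-u))$. With these substitutions, the proofs of Lemmas 3.1 and 3.2 apply as written.

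Add $d_1/2+\chi(y_t-B)$ to $G_t$, omitting the penalty if $B=\infty$. Define $\phi_t(z)=\lambda(u)$, where $u$ solves $\lambda(u)=G_t(z-u)$. These functions are $\kappa$-Lipschitz, and they converge to $\lambda(\pi_t)$ by the argument in A.3(b). With $A=G_t'(z-u)$,
$$\phi_t'=\frac{\lambda'(u)A}{\lambda'(u)+A}\ge\frac A{1+A},\qquad\dot\phi_t=\Big(1-\frac{\phi_t'}{\lambda'(u)}\Big)\dot G_t.$$

We claim that (5) holds with an extra factor $\kappa$ on the right. In the induction of A.3, an increase $\Delta>0$ in $\phi_t$ raises $u$ by at least $\Delta/\kappa$. Hence
$$\Delta\le\kappa(b-\Delta/\kappa)^+(A+\tilde A),$$
which gives
$$\Delta\le\kappa b\,\frac{A+\tilde A}{1+A+\tilde A}\le\kappa b\,\big(\phi_t'(z)+\phi_t'(\tilde z)\big).$$
Thus the factor $\kappa$ does not grow from slot to slot.

In A.5, the weights become
$$w_s=\phi_s'(z^s)\prod_{t<r<s}\Big(1-\frac{\phi_r'(z^r)}{\lambda'(u_r)}\Big),$$
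where $u_r$ is the penalized service in slot $r$. They form a supermartingale because $(1-\phi_s'/\lambda'(u_s))\,G_s'=\phi_s'$. The sum $\sum_sw_s/\lambda'(u_s)$ telescopes to at most one, so $\sum_sw_s\le\kappa$.

Applying Lemma 4.2 to $w/\kappa$ gives $\eta\le2\sqrt2\,\kappa^2\rho$. Lemma 3.2 and the arguments in A.6 and A.7 then give both bounds. ∎
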